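# Order-Independent Learning in One Pass Is a Method of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive statistical learning summarizes a training set by a few empirical generalized moments. This summary is computed in one pass and does not depend on the order of the data. We prove that, for distribution-free learning with a bounded loss, no method with these two properties does substantially better. Any order-independent one-pass learner that uses $s$ bits of memory on $n$ samples from a finite space $\mathcal Z$ can be replaced by a learner that sees only $\tilde O(s)$ empirical moments, at a cost of $\tilde O(s\log|\mathcal Z|/n)$ in excess risk. When $n$ is polynomially larger than $s$, about $s/\log_2 n$ moments suffice, whatever the size of $\mathcal Z$, and the leading constant is optimal. As applications, order-independent median estimation with excess risk $\varepsilon$ takes $\Theta(\varepsilon^{-2/3}\log n)$ bits, while order-independent robust regression and linear classification in high dimension take memory nearly linear in $n$.

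## 1 Introduction

A large training set is often collected by many machines and read only once. It is then useful to have a learner whose result depends on the data alone, and not on their order of arrival or on the way they were divided. Stochastic gradient descent and merge-and-reduce coresets lack this property. Empirical risk minimization has it, but generally stores the whole sample.

Gribonval, Blanchard, Keriven and Traonmilin [13] proposed to keep only a *sketch*, the empirical average of a feature function $\Phi:\mathcal Z\to\mathbb R^m$, and to learn by moment matching. They gave sufficient conditions for success in terms of a lower restricted isometry property (LRIP) and of a kernel compatible with the task. Their work leaves open how sketches compare with other summaries, and how far the method extends, notably to regression and classification.

Is anything lost by insisting on averages? As a simple example, a running maximum is also order-independent. So are counters modulo a prime, and so is the list of samples with the smallest hash values. None of these is a stable function of a few moments. A task with no small sketch might therefore still have a small summary of another kind. We show that this does not happen.

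### 1.1 Inspiration from sufficient statistics

The Pitman–Koopman–Darmois theorem says that, in a regular parametric model, a smooth sufficient statistic of bounded dimension can be replaced by a sum of features. We seek an analogue for learning, in which bounded memory replaces smoothness and small excess risk replaces sufficiency.

A distribution-free learner has to tolerate a small contamination of its data. We construct one contamination under which the average output of the learner depends only on a few moments. In the examples above, it saturates the maximum, randomizes the modular counters, and occupies the smallest hash values.

### 1.2 Contributions

The first three results hold for every learning task with a bounded loss.

- We prove a **simulation theorem**: $s$ bits of order-independent memory can be replaced by $\tilde O(s)$ moments, with no additional samples (Theorem 3.1). Here $\tilde O$ hides powers of $\log n$.
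- We determine the **optimal memory** of order-independent learning. It is asymptotically $\log_2 n$ times the optimal sketch size (Theorem 3.2 and Corollary 3.3).
- We show that a **task-compatible kernel is necessary** for order-independent learning in memory below about $n/\log n$ (Theorem 3.4).
- We derive **lower bounds** for median estimation, regression and classification (Theorem 4.1).

### 1.3 Related work

**Compressive learning.** Sufficient sketch sizes are known for PCA, clustering and Gaussian mixtures [13, 14]. Those results concern specific features. We compare the best sketch with all order-independent summaries.

**Streaming algorithms and linear sketches.** The closest results reduce algorithms that support *deletions* to linear sketches. They go back to Ganguly [9] and Li, Nguyen and Woodruff [19], with shorter streams treated in [16, 17, 18]. In particular, Kallaugher and Price [18] handle deterministic algorithms for total functions on streams of length $|\mathcal Z|+O(s)$, and obtain a homomorphism to a finite abelian group. These reductions use deletions or modular updates, and streams at least as long as $|\mathcal Z|$. In learning there are no deletions, $|\mathcal Z|$ is exponential in the dimension, and accuracy is promised only on i.i.d. data. Our results hold in this setting and produce bounded real features.

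**Symmetric computation.** Feldman et al. [8] showed that a symmetric function computable in one pass can also be computed by merging summaries, with a merge operation that need not be addition. Randomized streaming algorithms with a canonical output were introduced in [11]; see [23] for recent lower bounds on frequency moments.

**Lower bounds for constrained learning.** Memory lower bounds for unrestricted learners [6, 22] are polynomial in the dimension. Ours grow with the sample size. Kernel factorizations are known to govern non-interactive local privacy [7], and our hard distributions for regression and classification use the moment-matching construction of Dagan and Feldman [5].

### 1.4 Outline

Section 2 sets up the framework, Section 3 states the general results, and Section 4 applies them. Section 5 discusses open questions. Proofs are in the Appendix.

## 2 A general framework for order-independent learning

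Throughout, $\log$ is in base 2, $n\ge2$, and $C,c$ are positive absolute constants that may change between occurrences.

### 2.1 Statistical learning and sketches

A task consists of a finite sample space $\mathcal Z$, a hypothesis class $\mathcal H$, and a loss $\ell:\mathcal Z\times\mathcal H\to[0,1]$. For a distribution $\pi$ on $\mathcal Z$, the risk and excess risk are
$$\mathcal R(\pi,h)=\mathbb E_{X\sim\pi}\ell(X,h),\qquad \Delta\mathcal R(\pi,h)=\mathcal R(\pi,h)-\inf_{h'}\mathcal R(\pi,h').$$
All learners may return a finite mixture of hypotheses, which we identify with its average loss vector in $\ell_\infty(\mathcal Z)$. For convex problems, a mixture can be replaced by its mean. For any distribution $\nu$,
$$\big|\Delta\mathcal R((1-\eta)\pi+\eta\nu,h)-\Delta\mathcal R(\pi,h)\big|\le2\eta. \tag{1}$$

Given $\Phi:\mathcal Z\to\mathbb R^m$, write $\mathcal A(\pi)=\mathbb E_\pi\Phi$ and $\mathtt{Sketch}(x_1,\dots,x_k)=\frac1k\sum_i\Phi(x_i)$.

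**Definition 2.1.** The *optimal sketch size* $m^\star(\varepsilon)$ is the least $m$ for which there are $\Phi:\mathcal Z\to\mathbb R^m$ and a map $\mathtt{Learn}$ such that $\Delta\mathcal R(\pi,\mathtt{Learn}(\mathcal A(\pi)))\le\varepsilon$ for every $\pi$.

### 2.2 Symmetric statistics with bounded memory

A *symmetric statistic* is a permutation-invariant map $F$ from $\mathcal Z^n$ to the unit ball of a normed space. Fix the precision $\beta=n^{-C_0}$, where $C_0\ge3$ is a large absolute constant.

**Definition 2.2.** Let $s\ge1$ be an integer. The statistic $F$ has *memory $s$* if, for every $0\le t\le n$, there are maps $\mathtt{Enc}_t:\mathcal Z^t\to\{0,1\}^s$ and $\mathtt{Dec}_t$, depending on a shared random seed, such that
$$\mathbb E\,\|\mathtt{Dec}_t(\mathtt{Enc}_t(a),b)-F(a,b)\|\le\beta\qquad\text{for all }a\in\mathcal Z^t,\ b\in\mathcal Z^{n-t}.$$
We put $\bar s=s+\lceil\log(n+2)\rceil$.

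**Examples:**

- **Deterministic algorithms.** If a one-pass algorithm with $s$ bits of state computes $F$, then $F$ has memory $s$. Its intermediate states may depend on the order. Every $s$-bit summary with an associative and commutative merge is covered.
- **Randomized algorithms.** If an $s$-bit algorithm returns $F(a)$ with probability $2/3$ for each $a$, then $F$ has memory $O(s\log n)$, by majority vote.
- **Pooling layers.** If the state lies in $[-1,1]^w$ and the output is an $n^{O(1)}$-Lipschitz function of each intermediate state, then $F$ has memory $O(w\log n)$, by rounding.

**Definition 2.3.** An *$\varepsilon$-learner* is a symmetric statistic whose values are mixtures of hypotheses and which satisfies $\mathbb E_{a\sim\pi^{\otimes n}}\Delta\mathcal R(\pi,F(a))\le\varepsilon$ for every $\pi$. The least memory of an $\varepsilon$-learner is denoted $S_n(\varepsilon)$.

**Remark 2.4.** The guarantees of [13] hold for all distributions at once after the features are drawn. Such constructions fit Definition 2.3 once a good seed is fixed. Random subsampling does not fit it: its output depends on the seed, and the good seeds depend on the input.

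## 3 From bounded memory to generalized moments

### 3.1 Learning guarantees at the same sample size

Our first result says that a symmetric statistic becomes a function of a sketch after a few artificial samples are added.

**Theorem 3.1.** *Let $F$ be a symmetric statistic with memory $s$, and assume*
$$N:=C\,\bar s\,\log(2|\mathcal Z|)\log^{13}n\le n/2 .$$
*There are a distribution $\nu$ on $\mathcal Z$ and a feature function $\Phi$ with values in the Euclidean unit ball of $\mathbb R^m$, where $m\le C\bar s\log n$, with the following properties. Draw $k\sim\mathrm{Bin}(n,1-N/n)$. For $a\in\mathcal Z^k$, put $F_k(a)=\mathbb E_{b\sim\nu^{\otimes(n-k)}}F(a,b)$.*

*(a) With probability at least $1-2N/n$ over $k$, all $a,a'\in\mathcal Z^k$ satisfy*
$$\|F_k(a)-F_k(a')\|\le n^3\,\|\mathtt{Sketch}(a)-\mathtt{Sketch}(a')\|_2+1/n. \tag{2}$$

*(b) Suppose $F$ is an $\varepsilon$-learner. Let $\mathbf y$ be within distance $n^{-4}$ of the sketch of $k$ i.i.d. samples from any distribution $\pi$, and set*
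$$\tilde a\in\arg\min_{a'\in\mathcal Z^k}\|\mathtt{Sketch}(a')-\mathbf y\|_2,\qquad \hat h=F_k(\tilde a).$$
*Then $\mathbb E\,\Delta\mathcal R(\pi,\hat h)\le\varepsilon+5N/n$.*

**Discussion:**

- **Decoder.** The learner fits a synthetic dataset to the sketch by least squares, then applies the original method to it. Neither $\Phi$ nor $\nu$ depends on the data.
- **Precision.** Each moment needs $O(\log n)$ bits, so the memory grows only by a polylogarithmic factor.
- **Rates.** The additional excess risk is $\tilde O(s\log|\mathcal Z|/n)$. If the condition $N\le n/2$ fails, then $F$ saves at most a factor $\tilde O(\log^2|\mathcal Z|)$ over storing the sample.

### 3.2 Sharp sketch size and the LRIP

For larger $n$ we can remove the dependence on $|\mathcal Z|$, pass to population moments, and obtain the optimal number of features.

**Theorem 3.2.** *Let $F$ be a symmetric statistic with memory $s$. Let $0<\eta\le1/2$ and $\Lambda=Cs^5\eta^{-3}\log^6n$, and assume $n\ge2\Lambda$. There are a random distribution $\nu$ and a fixed feature function $\Phi:\mathcal Z\to[-1,1]^m$, with*
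$$m\le\frac{s+1}{\log(n/\Lambda)},$$
*such that $\bar F(\pi):=\mathbb E_\nu\,\mathbb E_{a\sim((1-\eta)\pi+\eta\nu)^{\otimes n}}F(a)$ satisfies, for all $\pi,\pi'$,*
$$\|\bar F(\pi)-\bar F(\pi')\|\le C_{\mathcal A}\|\mathcal A(\pi)-\mathcal A(\pi')\|_1+6\eta,\qquad C_{\mathcal A}=\frac{Cs\log^2n}{\eta}. \tag{3}$$

**Corollary 3.3.** *For any task and $0<\eta<\varepsilon\le1$, put $\Lambda'=\big(C(m^\star(\varepsilon-\eta)+1)\eta^{-1}\log n\big)^{11}$. If $n\ge2\Lambda'$, then*
$$m^\star(\varepsilon+\eta)\log(n/\Lambda')-1\ \le\ S_n(\varepsilon)\ \le\ m^\star(\varepsilon-\eta)\log(n\Lambda')+1 .$$
*The upper bound is attained by summing quantized features. In particular, $S_n(\varepsilon)/\log n\to m^\star(\varepsilon)$ at every continuity point of $m^\star$.*

**Discussion:**

- **Robust moment matching.** Let $F$ be an $\varepsilon$-learner and let $\tilde\pi$ minimize $\|\mathcal A(\tilde\pi)-\mathbf y\|_1$. By (1) and (3), for all $\pi$ and $\mathbf y$,
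$$\Delta\mathcal R(\pi,\bar F(\tilde\pi))\le\varepsilon+8\eta+2C_{\mathcal A}\|\mathbf y-\mathcal A(\pi)\|_1. \tag{4}$$
- **Order-independent coresets give an LRIP.** Suppose instead that $F(a)\in[0,1]^{\mathcal H}$ approximates every empirical risk within $\varepsilon$. Then $\bar F(\pi)$ is uniformly within $\varepsilon+\eta$ of $\mathcal R(\pi,\cdot)$, so
$$\sup_h|\mathcal R(\pi,h)-\mathcal R(\pi',h)|\le C_{\mathcal A}\sqrt m\,\|\mathcal A(\pi)-\mathcal A(\pi')\|_2+2\varepsilon+8\eta .$$
This gives the approximate LRIP of [13, Theorem 2.5], with the set of all distributions as model set.
- **Average pooling.** For a pooling layer of width $w$ as in Section 2.2, we obtain $m=O(w)$ once $n\ge\Lambda^2$.

### 3.3 Task-compatible kernels are necessary

A family of random features $\phi_\omega$ defines a kernel $\kappa(x,x')=\mathbb E_\omega\phi_\omega(x)\phi_\omega(x')$ and a maximum mean discrepancy
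$$\|\pi-\pi'\|_\kappa^2=\mathbb E_\omega(\mathbb E_\pi\phi_\omega-\mathbb E_{\pi'}\phi_\omega)^2 .$$
The method of [13] starts from a kernel whose discrepancy controls the task. Any learner with sufficiently sublinear memory provides one.

**Theorem 3.4.** *Let $F$ be a symmetric statistic with memory $s$, let $0<\eta\le1/2$, and assume $\eta n\ge C\bar s\log n$. There are a distribution $\mu$ and random features $\phi_\omega:\mathcal Z\to[0,1]$ such that $\bar F(\pi):=\mathbb E_{a\sim((1-\eta)\pi+\eta\mu)^{\otimes n}}F(a)$ satisfies*
$$\|\bar F(\pi)-\bar F(\pi')\|\le4n\log n\,\|\pi-\pi'\|_\kappa+3/n\qquad\text{for all }\pi,\pi'.$$

## 4 Illustration with median estimation, regression and classification

**Definition of the learning tasks.** Let $\mathcal X_d=\{\pm d^{-1/2}\}^d$.

- **Median:** $\mathcal Z=\{0,1/T,\dots,1\}$, $\mathcal H=[0,1]$, and $\ell(x,h)=|x-h|$.
- **Robust regression:** $\mathcal Z=\mathcal X_d\times\{-1,\frac14,1\}$, $\mathcal H$ is the unit ball of $\mathbb R^d$, and $\ell((x,y),h)=\frac12|y-\langle h,x\rangle|$.
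- **Classification:** $\mathcal Z=\mathcal X_d\times\{\pm1\}$, with affine halfspaces and the 0–1 loss.

**Theorem 4.1.** *Let $0<\varepsilon\le c$.*

*(a) For the median with $T\ge1/\varepsilon$, we have $m^\star(\varepsilon)=\Theta(\varepsilon^{-2/3})$. For all $n\ge\varepsilon^{-C}$, we have $S_n(\varepsilon)=\Theta(\varepsilon^{-2/3}\log n)$.*

*(b) For robust regression with $d\ge\varepsilon^{-2}$, we have $S_n(\varepsilon)\ge c\,\varepsilon n/\log n$ whenever $\varepsilon^{-2}\le n\le e^{c/\varepsilon}$.*

*(c) For classification, we have $S_n(1/30)\ge c\,n/\log n$ whenever $C\le n\le e^{c\sqrt d}$.*

**Discussion.** Without order independence, all three tasks need little memory. Rounded stochastic gradient descent on the first $O(\varepsilon^{-2})$ samples uses $O(\log(1/\varepsilon))$ bits in (a) and $O(d\log(d/\varepsilon))$ bits in (b). Keeping the first $O(d)$ samples uses $O(d^2)$ bits in (c). Order independence can thus have an exponential cost, even for convex problems. Distribution-free compressive regression and classification, as envisaged in [13], are impossible in general with polynomial memory, even if averaging is replaced by another order-independent operation.

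## 5 Conclusion and perspectives

For distribution-free learning, generalized moments achieve essentially all that order-independent one-pass computation can achieve.

**Sharper finite-sample bounds?** We have not optimized the logarithms in Theorem 3.1 or the polynomial threshold in Theorem 3.2. We do not know whether the factor $\log|\mathcal Z|$ in the former is needed.

**Efficient features?** Our results concern memory and statistical accuracy. The features come from fixed-point and extremal arguments, and we make no claim about the cost of finding or evaluating them, or of decoding.

# Appendix

## A Notations, definitions

### A.1 Datasets as monomials

Attach a variable $\tau_x$ to each $x\in\mathcal Z$, and put $D_x=\tau_x-1$. A finite multiset $a$ corresponds to the monomial $\tau_a=\prod_{x\in a}\tau_x$. We work with real series $\sigma=\sum_a\sigma_a\tau_a$ such that $|\sigma|:=\sum_a|\sigma_a|<\infty$. Note that $|\sigma\rho|\le|\sigma||\rho|$.

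A *law* is a series with nonnegative coefficients summing to one. Multiplying laws corresponds to taking the union of independent random datasets. A distribution $\pi$ is identified with the law $\sum_x\pi(x)\tau_x$.

We use two extensions $G$ of $F$ to all finite multisets.

- The *zero extension* vanishes unless $|a|=n$.
- The *padded extension* completes $a$ with copies of a fixed point $o\in\mathcal Z$ if $|a|\le n$, and vanishes otherwise.

Write $G[\sigma]=\sum_a\sigma_aG(a)$. A *test* is a functional $\psi(\sigma)=g(G[\sigma\tau_b])$, where $b$ is a multiset and $g$ is a linear functional of norm at most one. Put $\|\sigma\|_G=\sup_\psi|\psi(\sigma)|$. Then
$$\|\sigma\|_G\le|\sigma|,\qquad\|\sigma\rho\|_G\le\|\sigma\|_G|\rho| .$$

The *message* $M(a)$ consists of $\min(|a|,n+1)$ and, if $|a|\le n$, of $\mathtt{Enc}_{|a|}(a)$ with $a$ listed in a fixed order. It has $\bar s$ bits. For any $b$, it yields an estimate of $G(a+b)$ with expected error at most $\beta$. Therefore
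$$M(a)\text{ yields an estimate of }\psi(\tau_a\rho)\text{ with expected error at most }\beta|\rho|. \tag{5}$$
Finally, set $[\sigma]=\mathbb E\sum_w\big|\sum_{a:M(a)=w}\sigma_a\big|$, where the expectation is over the seed.

### A.2 Hiding one sample among others

**Lemma A.1.** $\|\sigma\rho\|_G\le[\sigma]\,\|\rho\|_G+\beta|\sigma||\rho|$.

*Proof.* Write $\psi(\sigma\rho)=\sum_a\sigma_a\psi(\tau_a\rho)$. Each $\psi(\tau_a\rho)$ lies in $[-\|\rho\|_G,\|\rho\|_G]$. Replace it by the estimate (5), clipped to this interval. The expected error is at most $\beta|\sigma||\rho|$. The estimates depend on $a$ only through $M(a)$, so grouping by message bounds the expected remaining sum by $[\sigma]\|\rho\|_G$. ∎

The next lemma plays a role similar to the privacy blanket of [2]. Its fixed-point step is the usual argument for Ky Fan's minimax inequality.

**Lemma A.2.** *For any laws $(U_x)_{x\in\mathcal Z}$ and integer $t\ge1$, there is a distribution $\mu$ such that $U=\sum_x\mu(x)U_x$ satisfies*
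$$[(U_x-U)U^{t-1}]\le\sqrt{2\bar s/t}\qquad\text{for every }x .$$

*Proof.* Call the two sides $f(\mu,x)$ and $\alpha$. Draw $z_1,\dots,z_t$ independently from $\mu$, then a dataset from each $U_{z_i}$, and let $W$ be the message of their union. Given the seed, independence gives $\sum_iI(z_i;W)\le\bar s$, so $I(z_1;W)\le\bar s/t$ by exchangeability. Pinsker's inequality yields $\sum_x\mu(x)f(\mu,x)\le\alpha$ for every $\mu$.

Map $\mu$ to the normalization of $\mu+(f(\mu,\cdot)-\alpha)_+$. This map is continuous, so Brouwer's theorem gives a fixed point. If the positive part were nonzero there, $\mu$ would be proportional to it. The $\mu$-average of $f(\mu,\cdot)$ would then exceed $\alpha$, a contradiction. ∎

## B Proof of Theorem 3.1

The idea is to take the logarithm of the operation "add the point $x$". Under Poisson noise, these logarithms nearly lie in a space of small dimension. Their coordinates will be the features.

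Use the zero extension. For a small absolute constant $\delta$, put
$$r=\lceil\log n\rceil,\qquad\lambda=(r/\delta)^6,\qquad m_0=3r\bar s,\qquad t_0=\lceil49\bar s\lambda^2/\delta^2\rceil .$$
The constant $C_0$ and the constant in $N$ are chosen after $\delta$, so that
$$\beta\le\delta^r,\qquad 8\lambda m_0\log(2|\mathcal Z|)+2rt_0\le N\le n. \tag{6}$$

All other constants in this appendix are independent of $\delta$. A quantity is *negligible* if it is at most $(C\delta^c)^r$. This property survives square roots and multiplication by $C^r$, hence also by fixed powers of $n$. Only finitely many such bounds occur, and we take $\delta$ small enough that all are at most $n^{-3}$.

### B.1 Poisson noise

In one variable, let $D=\tau-1$ and let $P=e^{\lambda D}$ be the Poisson law. Define the truncated logarithm and powers
$$L=\sum_{k=1}^r\frac{(-1)^{k-1}}kD^k,\qquad T^{(y)}=\sum_{k=0}^r\binom ykD^k .$$
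We have $|L|\le2^{r+1}$. A subscript $x$ denotes the substitution $\tau=\tau_x$.

The density of $e^{uD}P$ with respect to $P$ at the integer $l$ is $e^{-u}(1+u/\lambda)^l$. The inner product in $L^2(P)$ of two such densities, with parameters $u$ and $v$, is $e^{uv/\lambda}$. Comparing coefficients shows that
$$\text{the densities }q_k\text{ of }D^kP\text{ are orthogonal in }L^2(P),\text{ with }\|q_k\|^2=k!/\lambda^k. \tag{7}$$

Call $f=\sum_{k\le2r}f_kD^k$ *tame* if $|f_k|\le(Cr)^k$ for all $k\ge1$.

**Lemma B.1.** *Let $f$ be tame. If $f_k=0$ for all $k\le r$, then $|fP|$ is negligible. If $f_0=1$, then $|fP|-1$ is negligible.*

*Proof.* By (7), $\|f_kq_k\|\le(C\delta^3)^k$ for $k\ge1$. This proves the first claim. In the second case, it shows that the density of $fP$ has $L^2(P)$ norm at most 2.

Suppose $|l-\lambda|\le\lambda^{2/3}$ and let $u$ be complex with $|u|=\lambda^{1/3}$. The inequality $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$ gives $|e^{-u}(1+u/\lambda)^l|\le e^2$. By Cauchy's estimate,
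$$|q_k(l)|\le e^2k!\,\lambda^{-k/3},\qquad\text{so}\qquad|f_kq_k(l)|\le e^2(C\delta^2)^k .$$
The density is therefore positive at these $l$. The other integers have Poisson probability at most $2e^{-\lambda^{1/3}/4}$, which is negligible. By Cauchy–Schwarz, the negative part of $fP$ has negligible mass. Its total signed mass is $f_0=1$, which proves the claim. ∎

### B.2 The logarithms span few dimensions

For a list $S=(z_1,\dots,z_t)$, possibly with repetitions, write $P_S=\prod_iP_{z_i}$.

**Lemma B.2.** *There is a negligible $\zeta$ such that every list $S$ of length $t\le n$ admits a subspace $E_S\subset\mathbb R^t$ of dimension at most $m_0$ with*
$$\Big\|\sum_iw_iL_{z_i}P_S\Big\|_G\le\zeta\|w\|_2\qquad\text{for all }w\perp E_S .$$

*Proof.* Draw $\xi\in\{\pm1\}^t$ uniformly, and let $b$ be the multiset of the $z_i$ with $\xi_i=1$. Let $W$ consist of the messages $M(jb)$ for $1\le j\le r$, where $jb$ means $j$ copies of $b$. Fix a test $\psi$ and set $v_i=\psi(L_{z_i}P_S)$. We first show that $W$ predicts $\langle v,\xi\rangle$ with negligible error. We treat the $t$ list entries as separate variables and substitute $\tau_{z_i}$ for the $i$-th when applying $\psi$.

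*Step 1: quantities that $W$ predicts.* For $0\le j\le r$, let $h_j$ be the Taylor polynomial of degree $r$ in $D$ of $(\tau^j-1)/(\tau^j+1)$. This function has modulus at most $1/2$ on the disc of radius $1/(2r)$, so its $k$-th coefficient is at most $\frac12(2r)^k$ in absolute value.

Thus $1\pm h_j$ and $\tau^j(1-h_j)$ are tame with constant term 1. Moreover, $1+h_j$ and $\tau^j(1-h_j)$ agree up to degree $r$. Set
$$H_j=\prod_i\big(1+\xi_ih_j(D_i)\big),\qquad\rho_j=\prod_i\big(1-h_j(D_i)\big)P_S .$$
Lemma B.1 gives $|\rho_j|\le2$. Replacing one factor at a time, it also shows that $|H_jP_S-\tau_b^j\rho_j|$ is negligible. By (5), $W$ predicts each $\psi(H_jP_S)$ with negligible expected error.

*Step 2: extracting the linear part.* Write $L=\sum_{j=0}^r\alpha_j\tau^j$. By Newton's forward difference formula, $\sum_j\alpha_jp(j)=p'(0)$ for every polynomial $p$ of degree at most $r$. Expand
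$$\sum_j\alpha_jH_j=\sum_{I\subset[t]}\Big(\prod_{i\in I}\xi_i\Big)e_I,\qquad e_I=\sum_j\alpha_j\prod_{i\in I}h_j(D_i).$$
The coefficient of $D^k$ in $h_j$ is a polynomial in $j$ of degree at most $k$. It vanishes at $j=0$, where its derivative is $(-1)^{k-1}/(2k)$. Hence $e_\varnothing=0$ and $e_{\{i\}}=L_i/2$. For $|I|\ge2$, every monomial of $e_I$ has total degree greater than $r$.

Measure a polynomial $f$ by the $L^2(P_S)$ norm of the density of $fP_S$. Each monomial of $e_I$ involves exactly the variables $D_i$ with $i\in I$, so the $e_I$ are orthogonal by (7). Such a monomial, of total degree $k$, has norm at most $(r/\lambda)^{k/2}\le(4\delta)^k(4r)^{-k}$. The absolute coefficients of $\prod_{i\in I}h_j(D_i)$, weighted by $(4r)^{-k}$, sum to at most one. So $e_I$ has norm at most $2^{r+1}(4\delta)^r$ when $|I|\ge2$.

The functional $f\mapsto\psi(fP_S)$ has norm at most one. Bessel's inequality gives
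$$\mathbb E_\xi\Big(\sum_j\alpha_j\psi(H_jP_S)-\tfrac12\langle v,\xi\rangle\Big)^2=\sum_{|I|\ge2}\psi(e_IP_S)^2\le\big(2^{r+1}(4\delta)^r\big)^2 .$$
Together with Step 1, this predicts $\langle v,\xi\rangle$ with negligible expected error. Since $|\langle v,\xi\rangle|\le n2^{r+1}$, clipping makes the mean squared error negligible too.

*Step 3: counting dimensions.* We finish as in the entropic proof of Chang's inequality [20]. Let $\hat\xi$ be the conditional mean of $\xi$ given $W$ and the seed, and let $\Sigma=\mathbb E\hat\xi\hat\xi^{\top}$. Then $0\preceq\Sigma\preceq I$. By Pinsker's inequality, with information in nats,
$$\operatorname{tr}\Sigma\le2\sum_iI(\xi_i;W\mid\text{seed})\le2r\bar s\ln2 .$$
Let $E_S$ be spanned by the eigenvectors with eigenvalue above $1/2$. It has dimension at most $m_0$ and does not depend on $\psi$.

The least mean squared error in predicting $\langle v,\xi\rangle$ is $v^\top(I-\Sigma)v$, which is at least $\frac12\operatorname{dist}(v,E_S)^2$. This distance is therefore negligible for every test, which proves the lemma. ∎

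### B.3 Construction of the features

Say that a list $S$ *covers* $x$ if some $w$ with $\|w\|_2\le1$ satisfies
$$\Big\|\Big(L_x-\sum_iw_iL_{z_i}\Big)P_xP_S\Big\|_G\le2\zeta .$$
Extending the list preserves this property. The Euclidean bound on $w$ is the one used for volumetric spanners [15].

Take any list of length $4m_0$, and let $\Pi$ be the orthogonal projector onto its subspace from Lemma B.2. At least half the indices have $\Pi_{ii}\le1/2$. For such an index, divide the $i$-th column of $I-\Pi$ by $1-\Pi_{ii}$. The resulting vector is orthogonal to the subspace, has $i$-th entry 1, and has squared norm $1/(1-\Pi_{ii})\le2$. So the other entries of the list cover the $i$-th.

Apply this to a list drawn i.i.d. uniformly from the points not yet covered. By exchangeability, some list of length $4m_0-1$ covers at least half of them. Repeating and concatenating gives a list $S$ of length at most $4m_0\log(2|\mathcal Z|)$ that covers every point.

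Let $\varphi(x)$ be the projection onto $E_S$ of the coefficient vector of $x$, and put $\sigma_x=L_x-\sum_i\varphi_i(x)L_{z_i}$. By Lemma B.2,
$$\|\varphi(x)\|_2\le1,\qquad\|\sigma_xP_xP_S\|_G\le3\zeta. \tag{8}$$
Define $\Phi(x)$ as the coordinate vector of $\varphi(x)$ in an orthonormal basis of $E_S$.

We now replace the factor $P_x$ by noise that does not depend on $x$. Take $\mu$ from Lemma A.2 with $U_x=\tau_x$ and $t=t_0$, and let $Q=e^{2t_0(\mu-1)}$. By Chebyshev's inequality, $Q=\mu^{t_0-1}Q'+Q''$ with $|Q'|\le1$ and $|Q''|\le2/t_0$. Also $|(\mu-1)Q|\le(2t_0)^{-1/2}$, by (7) with parameter $2t_0$. Writing $D_x=(\tau_x-\mu)+(\mu-1)$ and applying Lemma A.1 gives
$$\|D_xQ\rho\|_G\le7\sqrt{\bar s/t_0}\,\|\rho\|_G+2\beta|\rho|\le(\delta/\lambda)\|\rho\|_G+2\beta|\rho| .$$
Since $P_x-1=D_x\int_0^\lambda e^{uD_x}du$, the same inequality holds for $P_x-1$ with the right side multiplied by $\lambda$. Iterating $r$ times shows that
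$$\|D_x^rQ^r\|_G\ \text{ and }\ \|(1-P_x)^rQ^r\|_G\ \text{ are negligible for every }x. \tag{9}$$

Set $B_0=P_SQ^r$. Multiply the identity $1=P_x\sum_{k<r}(1-P_x)^k+(1-P_x)^r$ by $\sigma_xB_0$. Using (8), (9) and $|\sigma_x|\le C^r$, we find that
$$\|\sigma_xB_0\|_G\ \text{ is negligible for every }x. \tag{10}$$

### B.4 From logarithms to datasets

For $\|y\|_\infty\le Cr$, put $\Gamma(y)=\prod_iT_{z_i}^{(y_i)}P_{z_i}$. The polynomials $T^{(y_i)}$ are tame, so $|\Gamma(y)|\le2$ by Lemma B.1. We claim that
$$\big\|\big(\tau_x\Gamma(y)-\Gamma(y+\varphi(x))\big)B_0\big\|_G\ \text{ is negligible.} \tag{11}$$

The path $H(\theta)=T_x^{(1-\theta)}\Gamma(y+\theta\varphi(x))$, for $0\le\theta\le1$, joins the two terms and satisfies $|H(\theta)|\le C^r$. The derivative $\partial_uT^{(u)}$ is the truncation of $LT^{(u)}$ at degree $r$. Since $\sum_{k\le r}|\binom uk|\le2^{|u|+r+2}$, for $|u|\le Cr$ their difference is $D^r$ times a polynomial of norm at most $C^r$.

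Consequently $H'(\theta)$ equals $-\sigma_xH(\theta)$ plus at most $n+1$ terms $D_z^r\rho$, each with $z\in\mathcal Z$ and $|\rho|\le C^r$. By (9) and (10), $\|H'(\theta)B_0\|_G$ is negligible. Integration proves (11).

To apply (11) repeatedly, we must keep the shifts small. Alweiss, Liu and Sawhney [1] proved that any $k$ vectors in the Euclidean unit ball of $\mathbb R^t$ admit signs for which all signed prefix sums have sup norm at most $b=C\log(2kt)$.

If the vectors sum to zero, they can also be *ordered* so that all prefix sums have sup norm at most $b$. This is Chobanyan's argument [4]. Take an order minimizing the largest prefix norm $A$, and choose signs as above. List the positive terms in order, followed by the negative terms in reverse order. The new prefix sums have norm at most $(A+b)/2$, so $A\le b$.

Now let $a=(x_j)$ and $a'=(x'_j)$ have length $k\le n$. Put $v_j=\varphi(x_j)-\varphi(x'_j)$ and $y=\sum_jv_j$, and assume first that $\|y\|_2\le2$. Applying the ordering result to $(v_j-y/k)/4$, we may assume that all prefix sums of the $v_j$ have sup norm at most $Cr$.

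Two applications of (11) replace $x_j$ by $x'_j$ while adding $v_j$ to the shift. After $k$ replacements,
$$\big\|\big(\tau_a\Gamma(0)-\tau_{a'}\Gamma(y)\big)B_0\big\|_G\le n^{-3}.$$
For $|u|\le2$ and $j\ge1$, we have $|\binom uj|\le3^j|u|$. By (7), the density of $T^{(u)}P$ then has squared norm at most $1+u^2/4$. Hence
$$|\Gamma(y)-\Gamma(0)|^2\le e^{\|y\|_2^2/4}-1\le\|y\|_2^2 .$$
With $B=P_S^2Q^r$, we obtain
$$\|(\tau_a-\tau_{a'})B\|_G\le k\,\|\mathtt{Sketch}(a)-\mathtt{Sketch}(a')\|_2+n^{-3}. \tag{12}$$
This also holds when $\|y\|_2>2$, since the left side is at most 2.

### B.5 Conclusion

By (6), $B=e^{N'(\nu-1)}$ for a distribution $\nu$ and some $N'\le N$. Multiplying by a law preserves (12), so we may take $N'=N$. For $a\in\mathcal Z^k$,
$$G[\tau_aB]=p_kF_k(a),\qquad p_k=\Pr(\mathrm{Poi}(N)=n-k).$$
Thus (2) holds whenever $k\ge1$ and $p_k\ge n^{-2}$.

The total variation distance between $\mathrm{Bin}(n,N/n)$ and $\mathrm{Poi}(N)$ is at most $N/n$ [3]. The remaining values of $k$ therefore have probability at most $N/n+1/n+2^{-n}\le2N/n$. This proves (a).

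For (b), let $a$ be the observed sample. Together with $n-k$ samples from $\nu$, it forms, up to order, an i.i.d. sample from $(1-N/n)\pi+(N/n)\nu$. By (1), $\mathbb E\,\Delta\mathcal R(\pi,F_k(a))\le\varepsilon+2N/n$. The sketches of $a$ and $\tilde a$ differ by at most $2n^{-4}$. By (a), replacing $a$ with $\tilde a$ costs at most $3/n+2N/n$. ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

Use the padded extension and set
$$t=8\bar s,\quad R=\lceil3\log n\rceil,\quad J=2tR,\quad K=\Big\lfloor\frac{\eta n}{J+2}\Big\rfloor,$$
$$\theta=\frac5K,\quad\gamma=\frac\eta n,\quad q=\Big\lfloor\frac{\gamma}{2\theta^2(s+2)^3}\Big\rfloor .$$
If the constant in $\Lambda$ is large enough, then $q\ge n/\Lambda\ge2$, $\ 2J/\sqrt K\le\eta$, and $K^2\ge n$.

**Smoothing.** Let $U_x=\frac1{K+1}\sum_{j=0}^K\tau_x^j$, so that $|D_xU_x|\le2/K$. Take $\mu$ and $U$ from Lemma A.2, and put $B=U^J$.

Write $U^t=(U-U_x)U^{t-1}+U_xU^{t-1}$. By Lemma A.1, the numbers $a_i=\|D_xU^{ti}\rho\|_G$ satisfy
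$$a_i\le\tfrac12a_{i-1}+4\beta|\rho|+\tfrac2K\|\rho\|_G .$$
Thus $a_R\le\frac4K\|\rho\|_G+10n^{-3}|\rho|$. Taking $\rho=1$, and then $\rho=D_zU^{tR}$, gives
$$\|D_xB\|_G\le\theta,\qquad\|D_xD_zB\|_G\le\theta^2\qquad\text{for all }x,z. \tag{13}$$

**Choice of feature function.** We use the maximal volume principle [12]. Call a test *short* if its multiset has size at most $n-(J+1)K$. The vectors $(\psi(D_xB))_x$ of short tests form a compact set.

Choose $0\le m\le s+2$, short tests $\psi_1,\dots,\psi_m$, and points $z_1,\dots,z_m$ to maximize $|\det A|/\gamma^m$, where $A_{ij}=\psi_i(D_{z_j}B)$. The empty determinant is 1, so $A$ is invertible. Comparison with its minors shows that all entries of $A^{-1}$ are at most $1/\gamma$ in absolute value. Define
$$\Phi(x)=A^{-1}\big(\psi_i(D_xB)\big)_{i\le m}.$$
By Cramer's rule and maximality, $\Phi(x)\in[-1,1]^m$.

**Counting.** Suppose $m\ge1$. For $u\in\{0,\dots,q-1\}^m$, let $\tau^u=\prod_j\tau_{z_j}^{u_j}$. Its degree is at most $mq\le K$.

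For $u\ne u'$, put $e=u-u'$ and join $u'$ to $u$ by $\|e\|_1$ unit steps inside the box. Each step changes the monomial by some $\pm D_{z_j}\tau^v$. Moreover, $\tau^v-1$ is a sum of at most $mq$ terms, each some $D_z$ times a monomial. By (13),
$$\Big\|\Big(\tau^u-\tau^{u'}-\sum_je_jD_{z_j}\Big)B\Big\|_G\le\|e\|_1mq\theta^2\le\frac{\gamma\|e\|_1}{2m^2}.$$
On the other hand, $\|Ae\|_\infty\ge\gamma\|e\|_1/m^2$. The vectors $(\psi_i(\tau^uB))_i$ are therefore pairwise $\gamma/(2m^2)$-separated in sup norm.

Pad the dataset $\tau^u$ to length $K$ and apply $\mathtt{Enc}_K$. The tests are short and $B$ has degree at most $JK$, so these $s$ bits give an estimate of each $\psi_i(\tau^uB)$ with expected error at most $\beta$. By Markov's inequality, they determine $u$ except with probability at most $4m^3\beta/\gamma$. This is at most $1/2$, because $q\ge1$ implies $m^3\le\eta n/50$.

For some seed, half the values of $u$ are thus decoded correctly. Hence $q^m\le2^{s+1}$, which is the stated bound on $m$.

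In particular $m\le s+1$, so maximality also applies when a row and a column are added to $A$. The Schur complement formula gives, for every $x$ and every short test,
$$\Big|\psi(D_xB)-\sum_j\Phi_j(x)\psi(D_{z_j}B)\Big|\le\gamma .$$
Use this with (13) and $\pi^k-\pi'^k=(\pi-\pi')\sum_{i<k}\pi^i\pi'^{k-1-i}$. For $k\le n-(J+1)K$, we get
$$\|G[(\pi^k-\pi'^k)B]\|\le n\theta\|\mathcal A(\pi)-\mathcal A(\pi')\|_1+2\eta. \tag{14}$$

**Realizing the noise by contamination.** Independently draw $x_1,\dots,x_J$ from $\mu$ and $u_1,\dots,u_J$ uniformly from $[0,1]$. Define $\nu$ by
$$\eta\nu=\frac Kn\sum_{l=1}^J\big(u_l\delta_{x_l}+(1-u_l)\delta_o\big)+\Big(\eta-\frac{JK}n\Big)\delta_o .$$
In a sample from $(1-\eta)\pi+\eta\nu$, let $k$ count the points from $\pi$, and let $K_l$ count those from the $l$-th term.

A binomial variable with a uniform success parameter is uniform. Given these counts, the $l$-th term thus contributes a number of copies of $x_l$ that is uniform on $\{0,\dots,K_l\}$, independently over $l$, with copies of $o$ as padding.

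Replacing each $K_l$ by $K$ changes the law by at most $2\sum_l|K_l-K|/K$. Its expectation is at most $2J/\sqrt K\le\eta$, since $K_l\sim\mathrm{Bin}(n,K/n)$. Therefore
$$\|\bar F(\pi)-\mathbb E_kG[\pi^kB]\|\le\eta .$$
By Chebyshev's inequality, $k>n-(J+1)K$ has probability at most $\eta n/K^2\le\eta$. Combining these bounds with (14) proves (3). ∎

**Proof of Corollary 3.3.** For the upper bound, take a sketch of size $m=m^\star(\varepsilon-\eta)$ and put $\alpha=\eta/4$. By minimality, $\Phi(\mathcal Z)$ affinely spans $\mathbb R^m$. Choose a simplex $\Phi(z_0),\dots,\Phi(z_m)$ of maximal volume. The barycentric coordinates $b_0(x),\dots,b_m(x)$ of $\Phi(x)$ then lie in $[-1,1]$.

Round $b_1,\dots,b_m$ to the nearest multiple of $\alpha/(m+1)^2$, and store their sums over the sample. This takes at most $m\log(Cn(m+1)^2/\eta)+1$ bits. Let $\hat b_1,\dots,\hat b_m$ be the averages and let $\hat b_0=1-\sum_{l\ge1}\hat b_l$.

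By Chebyshev's inequality, $|\hat b_l-\mathbb E_\pi b_l|\le\alpha/(m+1)$ for all $l$, except with probability at most $4(m+1)^3/(n\alpha^2)\le\alpha$. On this event,
$$\pi'=\frac1{1+\alpha}\Big(\pi+\sum_{l=0}^m\Big(\hat b_l-\mathbb E_\pi b_l+\frac\alpha{m+1}\Big)\delta_{z_l}\Big)$$
is a probability distribution. Its sketch is known exactly, since its barycentric coordinates are $(\hat b_l+\alpha/(m+1))/(1+\alpha)$. Apply $\mathtt{Learn}$ to this vector. By (1), the expected excess risk for $\pi$ is at most $\varepsilon-\eta+3\alpha\le\varepsilon$.

For the lower bound, apply Theorem 3.2 to an optimal learner, with $\eta/8$ in place of $\eta$. The upper bound just proved ensures $\Lambda\le\Lambda'$. By (4), the resulting sketch has size at least $m^\star(\varepsilon+\eta)$. ∎

## D Proof of Theorem 3.4

Use either extension. Let $t=8\bar s$ and $R=\lceil3\log n\rceil$, and take $\mu$ from Lemma A.2 with $U_x=\tau_x$. Put $Q=\mu^{t-1}$. For a fixed seed, let $p_x$ and $p$ be the message distributions under $\tau_xQ$ and $\mu^t$.

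For $a\in\mathcal Z^{t-1}$ and $b\in\mathcal Z^t$, define the following averages over the seed, with $0/0=1$:
$$f_x(a)=1-\mathbb E\min\Big\{1,\frac p{p_x}(M(x+a))\Big\},\qquad g_x(b)=\mathbb E\min\Big\{1,\frac{p_x}p(M(b))\Big\}.$$
For a function $f$ on $\mathcal Z^k$, write $\langle f\rangle=\mathbb E_{a\sim\mu^{\otimes k}}f(a)\tau_a$. The mass of $\langle f_x\rangle$ is the mean total variation distance between $p_x$ and $p$, hence at most $1/4$.

Before averaging over the seed, the measures $\tau_x\langle1-f_x\rangle$ and $\langle g_x\rangle$ have the same image $\min(p,p_x)$ under $M$. Each is dominated by a law that does not depend on the seed. Replacing $G$ by its estimate therefore costs at most $\beta$ on each side, and
$$\|\tau_x(Q-\langle f_x\rangle)-\langle g_x\rangle\|_G\le2\beta .$$
Multiply by $\sum_{i<R}\langle f_x\rangle^iQ^{R-1-i}$, which has mass at most $4/3$. This gives
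$$\Big\|\tau_xQ^R-\langle g_x\rangle\sum_{i<R}\langle f_x\rangle^iQ^{R-1-i}\Big\|_G\le4^{-R}+3\beta\le4n^{-3}.$$

Let $\omega=(b,a_1,\dots,a_{R-1})$ have independent entries drawn from $\mu$, and define
$$\phi_\omega(x)=\frac1R\sum_{i=0}^{R-1}g_x(b)f_x(a_1)\cdots f_x(a_i)\in[0,1].$$
The subtracted series above is $R\,\mathbb E_\omega\phi_\omega(x)\tau_\omega$. By Cauchy–Schwarz,
$$\|(\pi-\pi')Q^R\|_G\le R\|\pi-\pi'\|_\kappa+8n^{-3}.$$

Finally, $\bar F(\pi)=\mathbb E\,G[\pi^k\mu^{n-k}]$ with $k\sim\mathrm{Bin}(n,1-\eta)$. By a Chernoff bound, $n-k\ge Rt$ except with probability at most $1/n$. In that case $(\pi^k-\pi'^k)\mu^{n-k}$ is $(\pi-\pi')Q^R$ times a sum of $k$ laws. Thus
$$\|\bar F(\pi)-\bar F(\pi')\|\le nR\|\pi-\pi'\|_\kappa+8n^{-2}+2/n,$$
which implies the claim. ∎

## E Proof of Theorem 4.1

**Lemma E.1.** *Let $r_+,r_-$ be continuous convex functions on a compact interval containing $[w_0-\rho,w_0+\rho]$. Suppose $r_-$ is affine on this subinterval, and the slope of $r_+$ jumps by at least $4\alpha$ at $w_0$. Then, for some $\theta\in\partial r_+(w_0)$, the functions*
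$$e_\pm(w)=r_\pm(w)-\theta w-\min_v\big(r_\pm(v)-\theta v\big)$$
*satisfy $e_++e_-\ge\alpha\rho$ everywhere.*

*Proof.* The subdifferential contains an interval $[u,u+4\alpha]$. Choose $\theta\in\{u+\alpha,u+3\alpha\}$ at distance at least $\alpha$ from the slope of $r_-$ near $w_0$. Then $e_+(w)\ge\alpha|w-w_0|$ and $e_-(w)\ge\alpha(\rho-|w-w_0|)$. ∎

### E.1 The median

By Gluskin's theorem [10], [21, Chapter VII], there is an $m$-dimensional subspace of $C[0,1]$ that approximates every function with $\|f''\|_{L^1}\le1$ uniformly within $Cm^{-3/2}$, for $m\ge2$. Each function $|\cdot-h|/2$ is a uniform limit of such functions. Use a basis of this subspace as features, and minimize the risk of any distribution with the given sketch. This gives $m^\star(\varepsilon)\le C\varepsilon^{-2/3}$.

Conversely, suppose $m\ge1$ features achieve excess risk $\varepsilon$. We may assume $6m\le T$, since otherwise $m>1/(6\varepsilon)$. Put $\rho=\lfloor T/(6m)\rfloor/T\ge1/(12m)$. For $1\le j\le2m$, set
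$$w_j=(3j-2)\rho,\qquad\nu_j=\delta_{w_j}-\tfrac12\delta_{w_j-\rho}-\tfrac12\delta_{w_j+\rho}.$$
These measures have disjoint supports.

The kernel of $v\mapsto\mathcal A(\sum_jv_j\nu_j)$ has dimension at least $m$. Its orthogonal projector thus has a diagonal entry at least $1/2$, say the $i$-th. The corresponding column $v$ satisfies $v_i\ge1/2$ and $\|v\|_1\le\sqrt{2m}$.

The positive and negative parts $p_\pm$ of $\sum_jv_j\nu_j/\|v\|_1$ are probability distributions with equal sketches. Their risks satisfy Lemma E.1 at $w_i$, with $4\alpha=(2m)^{-1/2}$ and $|\theta|\le1$. Define
$$\pi_\pm=\tfrac12p_\pm+\tfrac{1+\theta}4\delta_1+\tfrac{1-\theta}4\delta_0 .$$
These distributions have equal sketches, and their excess risks are $e_\pm/2$. Hence $2\varepsilon\ge\alpha\rho/2\ge cm^{-3/2}$. Corollary 3.3 with $\eta=\varepsilon/2$ completes the proof of (a).

### E.2 Moment matching

Let $k\ge1$ and $I=[-1,1]\setminus(-\frac1{4k},\frac1{4k})$. For a polynomial $f$ of degree at most $k$, Bernstein's inequality gives $|f'|\le2k\sup_{[-1,1]}|f|$ in the removed interval. It follows that $|f(0)|\le2\sup_I|f|$.

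By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ on $I$, of norm at most 2, agrees with $\delta_0$ on these polynomials. Its positive part has mass at most $3/2$. Normalize $\delta_0+\sigma_-$ and $\sigma_+$, and map $[-1,1]$ affinely onto $[\frac14,\frac34]$. We obtain distributions $p_\pm$ such that:

- their first $k$ moments agree;
- $p_+$ has an atom of mass at least $2/3$ at $1/2$;
- neither has any other mass at distance less than $g=1/(16k)$ from $1/2$.

For $u\in\{\pm1\}^d$ and $t\in[0,1]$, let $Q_{u,t}$ be the law of $(u_i\xi_i/\sqrt d)_i$, where the $\xi_i$ are independent signs with mean $t$. If $\phi:\mathcal X_d\to[0,1]$ has Walsh coefficients $\hat\phi(A)$, then
$$\mathbb E_{Q_{u,t}}\phi=\sum_{A\subset[d]}\hat\phi(A)\,t^{|A|}\prod_{i\in A}u_i .$$
For uniform $u$, Parseval's identity gives
$$\mathbb E_u\Big(\int\mathbb E_{Q_{u,t}}\phi\ d(p_+-p_-)(t)\Big)^2\le(3/4)^{2k}. \tag{15}$$

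### E.3 Regression

Take $k=\lfloor1/(6000\varepsilon)\rfloor$. The functions $r_\pm(w)=\mathbb E_{t\sim p_\pm}|\frac14-tw|$ on $[-1,1]$ satisfy Lemma E.1 with $w_0=1/2$, $\rho=1/(24k)$ and $\alpha=1/6$. The resulting $\theta$ has $|\theta|\le3/4$.

Define $\pi_u^\pm$ as follows. With probability $1/2$, draw $t\sim p_\pm$ and set $y=1/4$. Otherwise, set $t=1$ and let $y$ be a sign with mean $\theta$. Then draw $x\sim Q_{u,t}$.

Put $w=\langle h,u\rangle/\sqrt d$, which ranges over $[-1,1]$. Given $(t,y)$, the variable $\langle h,x\rangle$ has mean $tw$ and variance at most $1/d$. Thus $\mathcal R(\pi_u^\pm,h)$ is within $1/(2\sqrt d)$ of $\frac14(r_\pm(w)+1-\theta w)$. Every hypothesis, and hence every mixture, satisfies
$$\Delta\mathcal R(\pi_u^+,h)+\Delta\mathcal R(\pi_u^-,h)\ge\frac1{576k}-\frac2{\sqrt d}\ge8\varepsilon .$$

Suppose an $\varepsilon$-learner satisfies the hypothesis of Theorem 3.4 with $\eta=\varepsilon$. By (15), some $u$ has $\|\pi_u^+-\pi_u^-\|_\kappa\le(3/4)^k$. By (1) and Theorem 3.4, the sum of the two excess risks of $\bar F(\pi_u^+)$ is at most
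$$6\varepsilon+4n\log n\,(3/4)^k+3/n. \tag{16}$$
This is below $8\varepsilon$ in the stated range of $n$, a contradiction. Hence $\bar s\ge c\varepsilon n/\log n$. Since $\varepsilon n\ge\sqrt n$ and $n$ is large, the same bound holds for $s$ with a smaller constant. This proves (b).

### E.4 Classification

Take $k=\lfloor\sqrt d/160\rfloor$. Under $\pi_u^+$, draw a uniform label $y$, then $t\sim p_y$, then $x\sim Q_{u,t}$. Obtain $\pi_u^-$ by flipping the label. The two risks of any classifier sum to 1.

At one of the thresholds $1/2\pm g/2$, the distribution functions of $p_+$ and $p_-$ differ by at least $1/3$. Thresholding $t$ there, with the appropriate orientation, has error at most $1/3$.

Replacing $t$ by $\langle x,u\rangle/\sqrt d$ changes the prediction with probability at most $4/(g^2d)\le1/24$, by Chebyshev's inequality. Both optimal risks are therefore at most $3/8$, and the two excess risks always sum to at least $1/4$.

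Applying (15) to each label again gives, for any random features in $[0,1]$, some $u$ with $\|\pi_u^+-\pi_u^-\|_\kappa\le(3/4)^k$. With $\varepsilon=1/30$, the bound (16) is below $1/4$ when $C\le n\le e^{c\sqrt d}$. The hypothesis of Theorem 3.4 must therefore fail, which proves (c). ∎
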